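# The Unnormalized Dempster's Rule and its Weight-Based Alternatives: a Threshold for Stability and Complexity at Discount Rate One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

The cautious rule and the rules based on t-norms and uninorms combine belief functions by applying a binary operator to their conjunctive weights. They need nondogmatic inputs, which are customarily obtained by discounting. This article asks how large the discount rate has to be. We consider operators that are valid on all finite frames, turn two vacuous inputs into a vacuous output, and do not merely iterate the unnormalized Dempster's rule. At any rate below $1/2$, for every such operator, perturbations that are exponentially small in the size of the frame can turn a conflict-free result into almost total conflict. If the operator is locally Lipschitz, approximating the plausibility of a singleton within any fixed error below $1/2$ is also NP-hard at these rates. At any rate above $1/2$, a locally Lipschitz operator yields a rule that is Lipschitz uniformly in the frame. If the operator is also efficiently computable, the rule can then be approximated to any fixed accuracy in polynomial time. A new justification of the unnormalized Dempster's rule follows.

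**Keywords:** Transferable Belief Model, Canonical decomposition, Cautious rule, Discounting, Stability, Computational complexity.

## 1 Introduction

The canonical decomposition [13] represents a nondogmatic belief function by one weight for each proper subset of the frame. The conjunctive rule of the Transferable Belief Model (TBM) [14], i.e., the unnormalized Dempster's rule, multiplies these weights. The cautious rule [4] takes their minimum. Pichon and Denœux [11] called *w-based* any rule that applies a fixed binary operator $\circ$ to the weights. They proved that the TBM conjunctive rule is the least committed w-based rule for which ignorance is neutral, and they introduced two infinite families of w-based rules, the t-rules and the u-rules.

These rules are defined for nondogmatic inputs only. The usual answer, given for instance in [11, Section 3.3], is that an arbitrarily small amount of discounting removes the restriction. Discounting does make the result well defined. But how much of it is needed for the result to be insensitive to small errors in the inputs, and to be efficiently computable?

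An example shows that there is something to ask. Take a frame of 26 hypotheses, one of which is $z$. A first source gives mass $1/26$ to the frame and to the complement of each hypothesis other than $z$. A second source differs only in moving a mass $10^{-6}$ from the frame to the complement of $z$. Both give $z$ a plausibility of at least $1-10^{-6}$. Their cautious combination gives it a plausibility below $10^{-14}$ (Example 1).

We show that the critical discount rate is $1/2$. Consider a w-based rule with $1\circ1=1$ whose operator is not a monomial $x^ay^b$.

- Below $1/2$, the rule is unstable on large frames, with no regularity assumption on $\circ$ (Theorem 2). If $\circ$ is locally Lipschitz, its result is also NP-hard to approximate from the lists of focal sets of two sources (Theorem 4).
- Above $1/2$, if $\circ$ is locally Lipschitz, the rule is stable uniformly in the frame (Theorem 1). If $\circ$ is also efficiently computable, the rule has a polynomial-time approximation scheme (Theorem 3).

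Hence the TBM conjunctive rule is the only w-based rule for which ignorance is neutral and which is stable at some rate below $1/2$. This justification does not use the least commitment principle.

Section 2 sets up the notation. Section 3 deals with stability. Section 4 deals with complexity and discusses earlier work. Section 5 concludes, and the construction behind the two negative theorems is given in Appendix A.

## 2 Fundamental Concepts

### 2.1 Basic Definitions and Notations

Let $\Omega$ be a finite frame with $K$ elements. A *basic belief assignment* (BBA) is a map $m:2^\Omega\to[0,1]$ with sum 1. Its *focal sets* are the sets of positive mass, and $m(\emptyset)$ is its *conflict*. Its commonality and plausibility functions are
$$q(A)=\sum_{B\supseteq A}m(B),\qquad pl(A)=\sum_{B\cap A\ne\emptyset}m(B).$$
It is *vacuous* if $m(\Omega)=1$ and *nondogmatic* if $m(\Omega)>0$. The TBM conjunctive rule is
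$$(m_1\odot m_2)(A)=\sum_{B\cap C=A}m_1(B)m_2(C).$$

Let $A^x$ put mass $1-x$ on $A\subsetneq\Omega$ and mass $x$ on $\Omega$. Every nondogmatic BBA is uniquely a $\odot$-product of factors $A^{w(A)}$, $A\subsetneq\Omega$, with $w(A)\in(0,+\infty)$ [13]. The function $w$ is its *conjunctive weight function*. We write $m_1\sqsubseteq_w m_2$ when $w_1\le w_2$.

*Discounting* at rate $\epsilon\in(0,1)$ multiplies all masses by $1-\epsilon$ and adds $\epsilon$ to the mass of $\Omega$ [12]. The BBAs obtained in this way form the set
$$\mathcal M_\epsilon=\{m: m(\Omega)\ge\epsilon\}.$$
Throughout, $\|\cdot\|$ is the $\ell^1$ norm.

### 2.2 Weights as Logarithms

It is convenient to index a focal set by the hypotheses that it excludes. Consider formal real sums $p=\sum_{C\subseteq\Omega}p[C]\,\delta_C$, multiplied according to $\delta_C\delta_D=\delta_{C\cup D}$. The unit is $1=\delta_\emptyset$, and $\|pp'\|\le\|p\|\,\|p'\|$. By Möbius inversion, the transform
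$$\hat p(A)=\sum_{C\subseteq A}p[C]$$
is an isomorphism onto the algebra of real functions on $2^\Omega$. We define $e^p$, and also $\ln p$ and $p^{-1}$ when $\hat p>0$, by acting pointwise on $\hat p$. In particular,
$$e^{-t\delta_C}=1-(1-e^{-t})\delta_C. \tag{1}$$

We identify a BBA $m$ with $\sum_A m(A)\delta_{\overline A}$. Then $\odot$ is the product, and $\hat m(A)=q(\overline A)$. For $C\neq\emptyset$, call $u(C)=-\ln w(\overline C)$ the *log-weight* of $C$. The canonical decomposition reads
$$\ln m=\sum_{C\neq\emptyset}u(C)(\delta_C-1). \tag{2}$$
Evaluating the transforms at $\Omega\setminus\{z\}$ gives
$$-\ln pl(\{z\})=\sum_{C\ni z}u(C). \tag{3}$$

Suppose that $p$ has nonnegative coefficients and $p[\emptyset]>0$. Then $p/\|p\|$ is a nondogmatic BBA with log-weights $u(C)=(\ln p)[C]$. If $p$ vanishes on all sets containing $z$, so does $\ln p$, because $\hat p(A)$ does not depend on whether $z\in A$. If $\nu$ also has nonnegative coefficients, Frullani's integral applied to the transforms gives
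$$\ln(p+\nu)-\ln p=\int_0^\infty e^{-tp}\,(1-e^{-t\nu})\,\frac{dt}{t}. \tag{4}$$

### 2.3 Rules Based on the Weight Function

**Definition 1.** A binary operator $\circ$ on $(0,+\infty)$ is *admissible* if $1\circ1=1$ and if, for all nondogmatic BBAs $m_1,m_2$ on any finite frame, $A\mapsto w_1(A)\circ w_2(A)$ is the weight function of a nondogmatic BBA. This BBA is written $m_1\circ m_2$, and its plausibility function is written $pl_{1\circ2}$.

Admissible operators include the minimum, the operators of all conjunctive u-rules, and those of all conjunctive t-rules with $1\circ1=1$ [11]. The condition $1\circ1=1$ says that two vacuous sources have a vacuous combination. By (3), they give each singleton the plausibility $(1\circ1)^{2^{K-1}}$, so a rule violating this condition turns ignorance into almost total conflict on large frames.

The log-weights of $m_1\circ m_2$ are $f(u_1(C),u_2(C))$, where
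$$f(s,t)=-\ln(e^{-s}\circ e^{-t}),\qquad f(0,0)=0.$$
For the cautious rule, $f=\max$.

We call $\circ$ a *monomial* if $x\circ y=x^ay^b$ for some reals $a,b\ge0$. An admissible monomial has integer exponents. Indeed, for every non-integer $a>0$ there is a commonality function whose $a$-th power is not a commonality function [2, Theorem 3], and this persists after slight discounting. Admissible monomials thus give the rules $m_1^am_2^b$, which only iterate $\odot$. These rules are defined for all BBAs, are Lipschitz uniformly in the frame, and can be computed exactly in polynomial time.

The next lemma measures how an operator departs from a monomial. For u-rules and t-rules it is immediate from [11].

**Lemma 1.** *If $\circ$ is admissible, there are reals $a,b\ge0$ such that $g(s,t)=f(s,t)-as-bt$ is nonnegative on $\mathbb R^2$. Consequently, for all nondogmatic $m_1,m_2$ and all $z\in\Omega$,*
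$$-\ln pl_{1\circ2}(\{z\})\ge\sum_{C\ni z}g(u_1(C),u_2(C)). \tag{5}$$
*If $\circ$ is not a monomial, then $g$ is positive somewhere.*

*Proof.* We first show that
$$\sum_{j=1}^ns_j\ge0\ \text{ and }\ \sum_{j=1}^nt_j\ge0\quad\Longrightarrow\quad\sum_{j=1}^nf(s_j,t_j)\ge0. \tag{6}$$
Extend both sequences periodically to length $N=\ell n$, and put $s_0=t_0=1+\sum_{j=1}^n(|s_j|+|t_j|)$. All partial sums $S_k=s_0+\dots+s_k$ are positive. On the frame $\{z,1,\dots,N\}$, let $A_k=\{1,\dots,k\}$ and
$$p=\exp\Big(M\sum_{k=1}^N\delta_{A_k}+\sum_{k=0}^Ns_k\delta_{A_k\cup\{z\}}\Big).$$
Comparing transforms gives
$$p=\sum_{k=0}^N(\alpha_k-\alpha_{k-1})\delta_{A_k}+\sum_{k=0}^N(\beta_k-\beta_{k-1})\delta_{A_k\cup\{z\}},$$
where $\alpha_k=e^{Mk}$, $\beta_k=e^{Mk}(e^{S_k}-1)$ and $\alpha_{-1}=\beta_{-1}=0$. For large $M$ all these coefficients are positive, so $m_1=p/\|p\|$ is a nondogmatic BBA. Build $m_2$ from the $t_j$ in the same way. Equation (3) for $m_1\circ m_2$ gives
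$$f(s_0,t_0)+\ell\sum_{j=1}^nf(s_j,t_j)\ge0.$$
Letting $\ell\to\infty$ proves (6).

The convex hull of the graph of $f$ is therefore disjoint from the open cone $\{(s,t,y):s>0,\ t>0,\ y<0\}$. Otherwise a convex combination with rational coefficients would lie in this cone, and clearing denominators would contradict (6). By separation, some nonzero form $cy-as-bt$ with $a,b,c\ge0$ is nonnegative on the graph. If $c=0$, then $as+bt\le0$ on $\mathbb R^2$ and the form vanishes. So we may take $c=1$.

Finally, (5) follows from (3), since $\sum_{C\ni z}u_i(C)\ge0$ for $i=1,2$. ∎

## 3 Stability and the Singularity of the TBM Conjunctive Rule

**Definition 2.** A rule is *$\epsilon$-stable* if, for every $\eta>0$, there is $\eta'>0$ with the following property. On every finite frame, any two pairs of BBAs in $\mathcal M_\epsilon$ with $\|m_1-m_1'\|+\|m_2-m_2'\|\le\eta'$ have combinations at distance at most $\eta$.

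In other words, the precision required of the sources does not grow with the frame. We consider in turn vanishing rates, rates above $1/2$, rates below $1/2$, and the rate $1/2$ itself.

### 3.1 Vanishing Discount Rates

If the rate may tend to zero, difficulties already arise on a fixed frame.

**Proposition 1.** *Let $\circ$ be admissible. On a frame with three elements, its rule extends continuously to all pairs of BBAs if and only if $\circ$ is a monomial.*

*Proof.* Monomial rules are polynomial in the masses. If $\circ$ is not a monomial, choose $(s_1,s_2)$ with $g(s_1,s_2)>0$. On $\Omega=\{z,1,2\}$ and for $\xi>0$, put
$$p_i=\begin{cases}\xi+\delta_{\{1\}}+\delta_{\{2\}}&\text{if }s_i\ge0,\\ \xi+\delta_{\{1,2\}}&\text{if }s_i<0,\end{cases}\qquad p_i'=p_i+\lambda_i\xi\,\delta_{\{z\}}.$$
Then
$$(\ln p_i')[\Omega]=\sum_{J\subseteq\{1,2\}}(-1)^{|J|}\ln\big(1+\lambda_i\xi/\hat p_i(J)\big).$$
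As $\xi\to0$, this tends to $\ln(1+\lambda_i)$ in the first case and to $-\ln(1+\lambda_i)$ in the second. For each small $\xi$, the intermediate value theorem thus gives $\lambda_i\in[0,e^{|s_i|}]$ with $(\ln p_i')[\Omega]=s_i$.

The normalized pairs $(p_1,p_2)$ and $(p_1',p_2')$ have the same limit as $\xi\to0$. The first combination gives $z$ plausibility 1, by (3). The second gives it plausibility at most $e^{-g(s_1,s_2)}$, by (5). ∎

### 3.2 Discount Rates Above One Half

**Theorem 1.** *Let $\circ$ be admissible and locally Lipschitz, and let $\epsilon>1/2$. Put $R=\ln\frac{\epsilon}{2\epsilon-1}$, and let $\Lambda$ be a Lipschitz constant of $f$ on $[-R,R]^2$ for the $\ell^1$ norm. For BBAs in $\mathcal M_\epsilon$ on any frame,*
$$\|m_1\circ m_2-m_1'\circ m_2'\|\le\frac{2\Lambda}{2\epsilon-1}\big(\|m_1-m_1'\|+\|m_2-m_2'\|\big).$$
*In particular, the rule is $\epsilon$-stable.*

*Proof.* Put $\rho=(1-\epsilon)/\epsilon<1$. Any $m\in\mathcal M_\epsilon$ equals $\epsilon(1+\rho\mu)$ for some BBA $\mu$, so
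$$\ln m=\ln\epsilon+\sum_{k\ge1}\frac{(-1)^{k-1}\rho^k}{k}\,\mu^k. \tag{7}$$
Hence $\|u\|\le-\ln(1-\rho)=R$. Since $\|\mu^k-\mu'^k\|\le k\|\mu-\mu'\|$, we also get, for $m,m'\in\mathcal M_\epsilon$,
$$\|u-u'\|\le\frac{\rho}{1-\rho}\|\mu-\mu'\|=\frac{\|m-m'\|}{2\epsilon-1}. \tag{8}$$

In the other direction, any two nondogmatic BBAs satisfy
$$\|m-m'\|\le2\|u-u'\|. \tag{9}$$
To see this, let $S$ and $S'$ be the BBAs with log-weights $(u'-u)^+$ and $(u-u')^+$. Then $mS=m'S'$, and
$$\|m-mS\|\le\|1-S\|=2\big(1-e^{-\|(u'-u)^+\|}\big)\le2\|(u'-u)^+\|.$$
Adding the analogous bound for $m'$ gives (9).

It remains to apply (8) to the inputs, the Lipschitz bound to $f$, and (9) to the outputs. ∎

### 3.3 Discount Rates Below One Half

**Theorem 2.** *Let $\circ$ be admissible and not a monomial, and let $\epsilon<1/2$. There is $c>0$ such that, on frames of arbitrarily large size $K$, there are $m,m_1,m_2\in\mathcal M_\epsilon$ with*
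$$\|m_i-m\|\le e^{-cK}\ \ (i=1,2),\qquad(m\circ m)(\emptyset)=0,\qquad(m_1\circ m_2)(\emptyset)\ge1-e^{-cK}.$$

*Proof.* The proof is deferred to Appendix A. ∎

No continuity, monotonicity, commutativity or associativity is assumed. It is enough, for instance, that an admissible operator differ from the product at one point.

**Corollary 1.** *Let $\epsilon<1/2$. Among the w-based rules that are valid on all finite frames and for which the vacuous BBA is neutral, the TBM conjunctive rule is the only $\epsilon$-stable one.*

*Proof.* The operator of such a rule is admissible and satisfies $x\circ1=1\circ x=x$. If the rule is $\epsilon$-stable, the operator is a monomial by Theorem 2, hence the product. Conversely, $\odot$ is 1-Lipschitz in each argument. ∎

### 3.4 The Cautious Rule at the Critical Rate

For the cautious rule, an explicit computation settles the boundary case.

**Proposition 2.** *The cautious rule is $\epsilon$-stable if and only if $\epsilon>1/2$. In that case, its best Lipschitz constant over all frames lies between $\frac1{2(2\epsilon-1)}$ and $\frac2{2\epsilon-1}$.*

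*Proof.* The upper bound is Theorem 1 with $\Lambda=1$. For the rest, take $\Omega=\{z,1,\dots,N\}$ and $\xi,\alpha>0$ with $\epsilon+\xi+N\alpha=1$. Let
$$m_1=\epsilon+\xi+\alpha\sum_{j=1}^N\delta_{\{j\}},\qquad m_2=\epsilon+\xi\delta_{\{z\}}+\alpha\sum_{j=1}^N\delta_{\{j\}}.$$
The log-weights $u_1$ vanish on the sets containing $z$. By (1) and (4), for $J\subseteq\{1,\dots,N\}$,
$$u_2(J\cup\{z\})=(-1)^{|J|}\int_0^\infty\frac{1-e^{-\xi t}}{t}\,e^{-\epsilon t}(1-e^{-\alpha t})^{|J|}\,dt.$$
The cautious rule keeps the terms with $|J|$ even and replaces the others by zero. Since $1-e^{-\xi t}\ge\xi te^{-\xi t}$, equation (3) gives
$$-\ln pl_{1\circ2}(\{z\})\ge\frac\xi2\int_0^\infty e^{-(\epsilon+\xi)t}(2-e^{-\alpha t})^N\,dt. \tag{10}$$
Fix $\epsilon\ge1/2$ and $\xi$, and let $N\to\infty$. By Fatou's lemma, the lower limit of the right-hand side is at least
$$\frac{\xi}{2(2\epsilon+2\xi-1)}.$$

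The pairs $(m_1,m_1)$ and $(m_1,m_2)$ are at distance $2\xi$, and their combinations are at distance at least $2(1-pl_{1\circ2}(\{z\}))$. For $\epsilon=1/2$, the last display equals $1/4$ however small $\xi$ is. So stability fails at $1/2$, and hence at all smaller rates. For $\epsilon>1/2$, letting $\xi\to0$ gives the lower bound on the Lipschitz constant. ∎

**Example 1.** Take $\alpha=\epsilon+\xi=1/K$, where $K=N+1$. The substitution $y=e^{-\alpha t}$ turns the right-hand side of (10) into $\xi(2^K-1)/2$. For $K=26$ and $\xi=10^{-6}$ this exceeds 33, which proves the figures given in Section 1.

The same instability affects rules that are not w-based.

**Corollary 2.** *An idempotent rule on nondogmatic BBAs whose result is $\sqsubseteq_w$ both of its arguments is not $\epsilon$-stable for any $\epsilon\le1/2$.*

*Proof.* Such a rule sends $(m_1,m_1)$ to $m_1$. On $(m_1,m_2)$ its log-weights are at least $\max(u_1,u_2)$, so (10) still holds. ∎

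## 4 Complexity of the Rules

In this section, a BBA is given as the list of its focal sets with their rational masses, and the frame is part of the input. The operator and the rate $\epsilon$ are fixed.

### 4.1 Approximation Above One Half

Call $\circ$ *efficiently computable* if, on each bounded set, $f$ can be evaluated at a rational point with error $2^{-n}$ in time polynomial in $n$ and in the size of that point. The minimum is an example.

**Theorem 3.** *Let $\circ$ be admissible, locally Lipschitz and efficiently computable, and let $\epsilon>1/2$. Given $m_1,m_2\in\mathcal M_\epsilon$ of total size $N$ and an accuracy $\eta\in(0,1/2)$, a BBA within distance $\eta$ of $m_1\circ m_2$ can be computed in time $N^{O(\log^2(1/\eta))}$.*

*Proof.* Decreasing $\epsilon$ slightly, we may assume that it is rational. We use the notation of Theorem 1. Implied constants depend only on $\epsilon$ and $\circ$.

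Truncating (7) at order $k$ gives functions $\tilde u_i$ with $N^{O(k)}$ nonzero values, such that $\|\tilde u_i\|\le R$ and $\|\tilde u_i-u_i\|=O(\rho^k)$. Since $f(0,0)=0$, the function $f(\tilde u_1,\tilde u_2)$ vanishes outside the union of their supports. Evaluate it on this union with total error at most $\rho^k$, and call the result $h$.

Put $X=\sum_{C\ne\emptyset}h(C)(\delta_C-1)$. By (2), $X$ is within $O(\rho^k)$ of $\ln(m_1\circ m_2)$, whose norm is at most $4\Lambda R$. The exponential is Lipschitz on bounded sets, uniformly in the frame. Hence $\sum_{j\le k}X^j/j!$ is within $O(\rho^k)$ of $m_1\circ m_2$, and it can be expanded in time $N^{O(k^2)}$.

Deleting its negative coefficients and normalizing at most doubles the error. It suffices to take $k=O(\log(1/\eta))$. ∎

### 4.2 Inapproximability Below One Half

**Theorem 4.** *Let $\circ$ be admissible, locally Lipschitz and not a monomial. Fix $\epsilon<1/2$ and $\eta\in(0,1/2)$. Given $m_1,m_2\in\mathcal M_\epsilon$ and $z\in\Omega$, it is NP-hard to distinguish*
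$$pl_{1\circ2}(\{z\})\le\eta\qquad\text{from}\qquad pl_{1\circ2}(\{z\})\ge1-\eta.$$

*Proof.* The proof is deferred to Appendix A. ∎

Always answering $1/2$ achieves additive error $1/2$. Unless P = NP, no polynomial-time algorithm achieves a smaller constant. This applies in particular to the cautious combination of just two sources.

The proof uses local Lipschitz continuity only through two consequences: $|f(s,t)|=O(|s|+|t|)$ near the origin, and $g$ exceeds a positive constant on some nonempty open set. It therefore also covers the discontinuous uninorm of [11, Example 1]. For that operator, $|f(s,t)|\le|s|+|t|$ everywhere, and $f(s,t)-s-t>1$ when $s,t<-1$.

### 4.3 The Disjunctive Case

The negation $\overline m(A)=m(\overline A)$ is an isometry, is computable in polynomial time, and exchanges conjunctive and disjunctive weights [4, 11]. Theorems 1–4 thus carry over to rules that apply $\circ$ to the disjunctive weights, such as the bold rule. The condition $m(\Omega)\ge\epsilon$ becomes $m(\emptyset)\ge\epsilon$, conflict becomes mass on $\Omega$, and $pl(\{z\})$ becomes the total mass of the focal sets not containing $z$. The dual of Corollary 1 singles out the TBM disjunctive rule.

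### 4.4 Discussion

The closest earlier result is that of Pichon and Denœux [11]. It concerns the same class of rules as Corollary 1 and shows that the TBM conjunctive rule is the extreme member of this class for an informational ordering. Corollary 1 shows that every other member is unstable at all rates below $1/2$. Theorems 1–4 also cover rules with no neutral element.

Lipschitz properties of the TBM conjunctive and disjunctive rules are studied in [7], and the sensitivity of several rules is compared by simulation in [5]. Orponen [10] proved that Dempster's rule is #P-complete, but his result needs an unbounded number of sources. Chaveroche et al. [3] compute weight functions on the closure of the focal sets under intersection, which may be exponentially large. We know of no earlier hardness result or stability threshold for w-based rules.

The positive results rest on familiar ideas. The series (7) is the one used in Cuppens' theorem on distributions with an atom of mass greater than $1/2$ (see [8, Theorem 3.1]). The constant $1/2$ also appears in Nikolski's work on norms of inverses in convolution algebras [9], and truncating a logarithmic series is a standard approximation technique [1]. The main contribution here is the converse, Theorems 2 and 4: the behavior of the rules themselves changes at the rate where this series ceases to be available.

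## 5 Conclusion

For admissible, locally Lipschitz operators other than monomials, the discount rate $1/2$ separates instability from stability. When the operator is efficiently computable, it also separates NP-hardness from polynomial-time approximation. Slight discounting makes such rules well defined, but it guarantees neither stability nor tractability on large frames. The TBM conjunctive rule has both properties, for two sources, with no discounting at all.

The negative results are worst-case statements. They use non-separable BBAs, and they do not apply to rules restricted to separable inputs. At the rate $1/2$ itself, we have settled stability only for the rules of Corollary 2, and the complexity remains open.

## A Proofs of Theorems 2 and 4

Both proofs use a BBA associated with a graph. If the graph has a large independent set, a tiny perturbation of this BBA produces log-weights of any prescribed size and sign (Lemma 3). If it has none, a tiny perturbation has a tiny effect (Lemma 4).

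We start with the elementary component. Let $d>r\ge3$ be integers, with $r$ odd. A *block* $B$ is a copy of the set of all $(r-1)$-element subsets of $\{1,\dots,d\}$. Put
$$E_j=\{T\in B:j\notin T\},\qquad\gamma=\frac1d\sum_{j=1}^d\delta_{E_j}.$$
Note that $\bigcup_{j\in J}E_j=B$ if and only if $|J|\ge r$. For $x>0$, define
$$\psi(x)=-\sum_{k=r}^d\binom dk(-\tau)^k,\qquad\text{where }\tau=1-e^{-x/d}.$$

**Lemma 2.** *We have $0<\psi(x)\le2^d$ for all $x>0$. For every $\sigma>1$, there are $d$, $r$ and $x$ such that $e^{-x/\sigma}\psi(x)>1$.*

*Proof.* The upper bound is clear. The sum defining $-\psi$ is a Taylor remainder of $(1-\tau)^d$. As $r$ is odd,
$$\psi(x)=r\binom dr\int_0^\tau(\tau-y)^{r-1}(1-y)^{d-r}\,dy>0.$$

Put $n=r-1$. For fixed $r$ and $x$, as $d\to\infty$,
$$\psi(x)=\sum_{k\le n}\binom dk(-\tau)^k-e^{-x}\ \longrightarrow\ \sum_{k\le n}\frac{(-x)^k}{k!}-e^{-x}=\int_0^x\frac{(x-y)^n}{n!}e^{-y}\,dy.$$
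Take $x=1+\sigma n$ and restrict the last integral to $[0,1]$. The limit of $e^{-x/\sigma}\psi(x)$ is then at least $e^{-2}\sigma^n n^ne^{-n}/n!$. By Stirling's formula, this exceeds 1 for large even $n$. ∎

From now on, $\sigma>1$ is fixed and $d,r$ are given by Lemma 2. For integers $H\ge2$ and $\iota\in\{0,1\}$, define
$$\Phi_{H,\iota}(\xi)=\int_0^\infty\frac{1-e^{-\xi Hx/\sigma}}{x}\,e^{-Hx/\sigma}\,e^{-\iota x}\,\psi(x)^{H-\iota}\,dx.$$
This function of $\xi\ge0$ is continuous, increasing and concave, and it vanishes at 0. There are $c_0>0$ and $\kappa>1$, independent of $H$, such that
$$c_0\kappa^H\xi\le\Phi_{H,\iota}(\xi)\le2^{dH}\xi\qquad(0\le\xi\le1). \tag{11}$$
The upper bound follows from $1-e^{-y}\le y$. For the lower bound, integrate over an interval $[x_0,x_1]\subset(0,\infty)$ on which $e^{-x/\sigma}\psi(x)\ge\kappa>1$. On this interval,
$$\frac{1-e^{-\xi Hx/\sigma}}{x}\ge\xi\,\frac{1-e^{-x_0/\sigma}}{x_1},\qquad e^{-\iota x}\psi(x)^{-\iota}\ge e^{-x_1}2^{-d}.$$

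**The construction.** Let $G$ be a simple graph with vertex set $V$ and an isolated vertex $v_0$. Let $L\ge2$ be an integer, $\beta>0$ a real number, and $Y$ a finite set of labels. The frame $\Omega$ is the disjoint union of $V$, $Y$, $\{z\}$, and blocks $B_{v,l}$ for $v\in V$ and $1\le l\le L$.

Write $E_{v,l,j}$ and $\gamma_{v,l}$ for the copies of $E_j$ and $\gamma$ in $B_{v,l}$. Put
$$B_v=\bigcup_lB_{v,l},\qquad N_v=\{v\}\cup\bigcup_{v'\text{ adjacent to }v}B_{v'},$$
$$\mu_v=\delta_{N_v}\,\frac1L\sum_l\gamma_{v,l},\qquad p=1+\beta\sum_{v\in V}\mu_v.$$

A *perturbation* is an element $\nu=\sum_{y\in Y}\xi_y\delta_{D_y}$ with $\xi_y\ge0$. It has *type* $\iota=0$ if $D_y=\{z\}\cup(Y\setminus\{y\})$ for all $y$. It has type $\iota=1$ if the block $B_{v_0,1}$ is added to each of these sets. Let $m_\nu=(p+\nu)/\|p+\nu\|$, with log-weights $u_\nu$. Then
$$m_\nu(\Omega)=\frac1{1+\beta|V|+\|\nu\|}. \tag{12}$$
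Since $p$ vanishes on the sets containing $z$,
$$u_\nu(C)=\big(\ln(p+\nu)-\ln p\big)[C]\qquad\text{whenever }z\in C. \tag{13}$$

**Lemma 3.** *Let $I\ni v_0$ be an independent set of $G$ with $\beta|I|=\sigma$, and put $H=L|I|$. For $y\in Y$, let*
$$C_y=\{z\}\cup(Y\setminus\{y\})\cup\bigcup_{v\in I}(N_v\cup B_v).$$
*If $\nu$ has type $\iota$, then $u_\nu(C_y)=(-1)^{H-\iota}\,\Phi_{H,\iota}(\xi_y)$.*

*Proof.* By (13), we need the coefficient of $C_y$ in (4). Put $x=t\beta/L=t\sigma/H$ and $\tau=1-e^{-x/d}$. By (1),
$$e^{-tp}=e^{-t}\prod_{v,l,j}\big(1-\tau\,\delta_{N_v\cup E_{v,l,j}}\big),\qquad e^{-t\nu}=\prod_{y'\in Y}\big(1-(1-e^{-t\xi_{y'}})\delta_{D_{y'}}\big).$$
Every $D_{y'}$ with $y'\neq y$ contains $y$, which is not in $C_y$. So the only term of $1-e^{-t\nu}$ that can contribute is $(1-e^{-t\xi_y})\delta_{D_y}$.

A term of $e^{-tp}$ corresponds to a choice of subsets $J_{v,l}\subseteq\{1,\dots,d\}$. Its set, together with $D_y$, equals $C_y$ exactly when the following two conditions hold.

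1. $J_{v,l}=\emptyset$ for all $v\notin I$.
2. $|J_{v,l}|\ge r$ for all $v\in I$, except that $J_{v_0,1}$ is arbitrary when $\iota=1$.

The first condition is necessary because $C_y\cap V=I$. The second is necessary because $I$ is independent, so no $N_{v'}$ with $v'\in I$ meets a block $B_{v,l}$ with $v\in I$. They are sufficient because $L\ge2$, so each $N_v$ with $v\in I$ occurs in the term.

Summing over these choices, each constrained block gives a factor $-\psi(x)$. The unconstrained block, if there is one, gives $(1-\tau)^d=e^{-x}$. Hence
$$u_\nu(C_y)=\int_0^\infty(1-e^{-t\xi_y})\,e^{-t}\,e^{-\iota x}\,(-\psi(x))^{H-\iota}\,\frac{dt}t.$$
The substitution $t=Hx/\sigma$ gives the result. ∎

**Lemma 4.** *Suppose that $\beta|I|\le\theta<1$ for every independent set $I$ of $G$. Put $M=3^{|V|}/(1-\theta)$. If $M\|\nu\|\le1/2$, then, whatever the value of $L$,*
$$\sum_{C\ni z}|u_\nu(C)|\le2M\|\nu\|.$$

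*Proof.* For $T\subseteq V$, put
$$\pi_T=\prod_{v\in T}\delta_{N_v}\prod_{v\notin T}(1-\delta_{N_v}).$$
Then $\sum_T\pi_T=1$ and $\sum_T\|\pi_T\|\le3^{|V|}$.

If $v\notin T$, then $\pi_T\mu_v=0$. If $v\in T$ has a neighbor $v'\in T$, then $\pi_T\mu_v=\pi_T$, because $B_v\subseteq N_{v'}$. The remaining vertices of $T$ form an independent set $I_T$. Thus $\pi_Tp=\pi_Tp_T$, where
$$p_T=1+\beta|T\setminus I_T|+\beta\sum_{v\in I_T}\mu_v.$$
The last term has norm at most $\theta$, so the geometric series gives $\|p_T^{-1}\|\le1/(1-\theta)$. It follows that $p^{-1}=\sum_T\pi_Tp_T^{-1}$ has norm at most $M$. Finally,
$$\|\ln(p+\nu)-\ln p\|=\|\ln(1+\nu p^{-1})\|\le-\ln(1-M\|\nu\|)\le2M\|\nu\|,$$
and (13) completes the proof. ∎

**Proof of Theorem 2.** Choose $\sigma$ with $1<\sigma<1/\epsilon-1$, and $(s_1,s_2)$ with $g_0=g(s_1,s_2)>0$. Use the graph with the single vertex $v_0$, and take $\beta=\sigma$ and $|Y|=L$. Lemma 3 applies with $H=L$ and $C_y=\Omega\setminus\{y\}$. The frame has size
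$$K=2+L+L\binom d{r-1}.$$

For $i=1,2$, choose $\iota_i$ such that $(-1)^{L-\iota_i}|s_i|=s_i$. For large $L$, (11) and the intermediate value theorem give $\xi^{(i)}$ with
$$\Phi_{L,\iota_i}(\xi^{(i)})=|s_i|,\qquad0\le\xi^{(i)}\le\frac{|s_i|}{c_0\kappa^L}.$$
Let $\nu_i$ be the perturbation of type $\iota_i$ with all masses equal to $\xi^{(i)}$. Put $m_i=m_{\nu_i}$ and $m=p/\|p\|$. Then
$$\|m_i-m\|\le2\|\nu_i\|=O(L\kappa^{-L}),$$
and by (12) all three BBAs lie in $\mathcal M_\epsilon$ for large $L$.

The log-weights of $m$, and hence those of $m\circ m$, vanish on the sets containing $z$. By (3), $m\circ m$ gives $z$ plausibility 1, so $(m\circ m)(\emptyset)=0$.

On the other hand, Lemma 3 gives $(u_1(C_y),u_2(C_y))=(s_1,s_2)$ for every $y\in Y$. Each element of $\Omega$ lies in at least $L-1$ of the sets $C_y$. By (5),
$$1-(m_1\circ m_2)(\emptyset)\le\sum_{\omega\in\Omega}pl_{1\circ2}(\{\omega\})\le Ke^{-g_0(L-1)}.$$
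Since $K$ grows linearly with $L$, the theorem follows. ∎

**Proof of Theorem 4.** We use Håstad's theorem [6]. For every $\zeta>0$, it is NP-hard to distinguish satisfiable formulas with exactly three literals per clause from those in which no assignment satisfies more than a fraction $7/8+\zeta$ of the clauses. We take $7/8+\zeta=9/10$. By repeating the formula, we may assume that it is larger than any given constant.

*Constants.* Choose an integer $h\ge1$ with $\frac{h+1}{h+0.31}<\frac1\epsilon-1$, and put
$$\sigma=\frac{h+1/3}{h+0.31}>1,\qquad\theta=\frac{h+0.3}{h+0.31}<1.$$
The function $g$ is continuous and positive somewhere. So there are $g_0>0$, nonzero reals $s_1,s_2$ and a rational $\lambda>1$ such that $g\ge g_0$ on $W_1\times W_2$, where $W_i$ is the closed interval with endpoints $s_i$ and $\lambda s_i$. Choose an integer $Q$ with $e^{-Qg_0}\le\eta$.

*The graph.* Let the formula have $n_0/3$ clauses. As in the textbook reduction to the independent set problem, take one vertex for each occurrence of a literal. Join two occurrences if they lie in the same clause or contradict each other. The largest independent set has as many vertices as the largest number of simultaneously satisfiable clauses.

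Add $hn_0$ isolated vertices, one of which is $v_0$. This gives a graph $G$ with $n=(h+1)n_0$ vertices. Put
$$\beta=\frac1{(h+0.31)n_0},\qquad k=\Big(h+\frac13\Big)n_0,\qquad L=n,\qquad H=kL.$$
Then $k$ is an integer, $\beta k=\sigma$, and $n^2/2\le H\le n^2$.

*The sources.* Let $Y=\{0,\dots,n^3\}^2\times\{1,\dots,Q\}$. For $i=1,2$, choose $\iota_i$ so that $(-1)^{H-\iota_i}$ is the sign of $s_i$. Let $\nu_i$ be the perturbation of type $\iota_i$ in which a label whose $i$-th coordinate is $j$ has mass $4^{-n}\lambda^{-j}$. Put $m_i=m_{\nu_i}$.

Since $d$ and $r$ are constants, the frame, the focal sets and their rational masses can be written down in polynomial time. Moreover, $\|\nu_i\|=O(n^64^{-n})$. By (12) and the choice of $h$, both sources lie in $\mathcal M_\epsilon$ for large $n$.

*Case 1: the formula is satisfiable.* Then $G$ has an independent set $I\ni v_0$ of size $k$, and Lemma 3 applies. Write $\phi_i(j)=\Phi_{H,\iota_i}(4^{-n}\lambda^{-j})$. For large $n$, (11) gives
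$$\phi_i(0)\ge c_0\kappa^{n^2/2}4^{-n}\ge|s_i|,\qquad\phi_i(n^3)\le2^{dn^2}\lambda^{-n^3}<|s_i|.$$
Let $j_i$ be the largest index with $\phi_i(j_i)\ge|s_i|$. By concavity,
$$\phi_i(j_i)\le\lambda\,\phi_i(j_i+1)<\lambda|s_i|.$$
So $(u_1(C_y),u_2(C_y))\in W_1\times W_2$ for each of the $Q$ labels $y$ whose first two coordinates are $j_1$ and $j_2$. By (5),
$$pl_{1\circ2}(\{z\})\le e^{-Qg_0}\le\eta.$$

*Case 2: at most $9/10$ of the clauses can be satisfied.* Every independent set of $G$ then has at most $(h+0.3)n_0$ vertices, so Lemma 4 applies for large $n$. It gives
$$\sum_{C\ni z}\big(|u_1(C)|+|u_2(C)|\big)=O\big(n^6(3/4)^n\big).$$
Since $|f(s,t)|=O(|s|+|t|)$ near the origin, (3) shows that $-\ln pl_{1\circ2}(\{z\})$ satisfies a bound of the same order. Hence $pl_{1\circ2}(\{z\})\ge1-\eta$ for large $n$. ∎

## References

[1] Barvinok, A.: Combinatorics and Complexity of Partition Functions. Springer, Cham (2016)

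[2] Baslingker, J., Dan, B.: Partial divisibility of random sets and powers of completely monotone functions. arXiv:2312.02766 (2023)

[3] Chaveroche, M., Davoine, F., Cherfaoui, V.: Focal points and their implications for Möbius transforms and Dempster-Shafer theory. Information Sciences 555, 215–235 (2021)

[4] Denœux, T.: Conjunctive and disjunctive combination of belief functions induced by nondistinct bodies of evidence. Artificial Intelligence 172, 234–264 (2008)

[5] Han, D., Dezert, J., Yang, Y.: Evaluations of evidence combination rules in terms of statistical sensitivity and divergence. In: Proceedings of the 17th Int. Conf. on Information Fusion (2014)

[6] Håstad, J.: Some optimal inapproximability results. Journal of the ACM 48(4), 798–859 (2001)

[7] Klein, J.: Complementary Lipschitz continuity results for the distribution of intersections or unions of independent random sets in finite discrete spaces. arXiv:1810.10859 (2018)

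[8] Lindner, A., Pan, L., Sato, K.: On quasi-infinitely divisible distributions. Trans. Amer. Math. Soc. 370, 8483–8520 (2018)

[9] Nikolski, N.: In search of the invisible spectrum. Annales de l'Institut Fourier 49(6), 1925–1998 (1999)

[10] Orponen, P.: Dempster's rule of combination is #P-complete. Artificial Intelligence 44, 245–253 (1990)

[11] Pichon, F., Denœux, T.: The unnormalized Dempster's rule of combination: a new justification from the least commitment principle and some extensions. Journal of Automated Reasoning 45(1), 61–87 (2010)

[12] Shafer, G.: A Mathematical Theory of Evidence. Princeton University Press, Princeton (1976)

[13] Smets, Ph.: The canonical decomposition of a weighted belief. In: Proceedings of the 14th Int. Joint Conf. on Artificial Intelligence, pp. 1896–1901. Morgan Kaufmann (1995)

[14] Smets, Ph., Kennes, R.: The Transferable Belief Model. Artificial Intelligence 66, 191–234 (1994)
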